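\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,longtable}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\brho}{\boldsymbol\varrho}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\sign}{sign}

\title{Exponentially Many Returns to One Equilibrium Regime\\
in Singleton Congestion Games with BPR Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

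\begin{document}
\maketitle

\begin{abstract}
We study how often the equilibrium of a nonatomic singleton congestion game can come back to the same regime when positive demands grow proportionally. The costs are strictly increasing BPR functions of a common degree $p$. Cominetti, Dose, and Scarsini proved that the equilibrium loads of singleton games are monotone. For BPR costs they suggested that regimes do not repeat, and that this might lead to a path-following algorithm.

For every $p\neq1$ we construct games with $m$ resources in which a ray of demands enters one and the same regime more than $2^{m/2-2}$ times. We show that no region of the demand space can be entered more than $3m^4\,2^{m/2}$ times, so the growth rate $\sqrt2$ is exact. The construction uses three distinct free-flow times, whereas with two no region is visited twice. For every fixed integer $p\ge2$ and games with three free-flow times, we then prove that it is coNP-complete to decide whether the ray stays forever in the region where all commodities pay the same cost. Hence, unless $\mathrm P=\mathrm{NP}$, the regimes along a ray cannot be listed in output-polynomial time for these degrees, in contrast with the affine case.
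\end{abstract}

\section{Introduction}

A planner who expects traffic to grow needs to know the equilibrium over a whole range of demands. A natural way to obtain it is to follow the equilibrium as the demand increases. One keeps track of the \emph{active regime}, that is, of the cheapest strategies of each commodity, and updates it whenever it changes. In general networks this process can be erratic, because a larger demand may reduce the load of an edge.

Singleton congestion games, where each strategy is a single resource, look much tamer. \citet{CDS} proved that in these games the equilibrium loads can be chosen nondecreasing in every demand. They also divided the space of demands into \emph{regions}, according to the ranking of the commodities by equilibrium cost, and each region into \emph{sub-regions}, according to the active regime. Inside a region, commodities with equal costs can be pooled, and the equilibrium is found by solving single-commodity games. The remaining task is to understand how a ray of demands crosses the regions.

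This is the first open problem in \citet[section~6]{CDS}. For Bureau of Public Roads (BPR) costs, the authors conjectured that the boundaries of the regions approach lines through the origin. They expected two consequences for proportionally scaled demands: no regime would occur twice, and the ray would end in a final region. They also asked whether the regions could support a path-following method like the one of \citet{KW} for piecewise affine costs.

The goal of this paper is to determine how much of this picture is correct when the BPR costs have a common degree. Its asymptotic part holds for degrees above one. However, before the ray settles it can return to the same regime exponentially many times, and it is hard to tell whether it has settled.

\subsection{Our Results}

We consider singleton games with $m$ resources and costs $c_r(x)=b_r+(x/w_r)^p$. The degree $p>0$ is the same for all resources, and $b_r$ is called the free-flow time. The demands are $t\bd$, where the vector $\bd$ is strictly positive and $t>0$.

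Theorem~\ref{th:upper} shows that the ray visits each region and each sub-region at most $3m^4\,2^{m/2}$ times. In particular, it ends in a final sub-region. A sub-region is visited at most once if $p=1$, or if there are at most two distinct free-flow times. Proposition~\ref{pr:asymptotic} adds that, for $p>1$, the boundaries of the regions approach hyperplanes through the origin as the cost at which the tie occurs grows.

Our main result, Theorem~\ref{th:lower}, shows that the bounds on visits can hardly be improved. For every $p\ne1$ and every $n$ there is a game with $2n+3$ resources, three free-flow times, and at most two strategies per commodity, in which a ray visits the same sub-region more than $2^n$ times. This sub-region is the simplest one: all commodities pay the same cost and all strategies are active. Thus the worst-case number of visits to a sub-region is
\[
1\quad\text{if }p=1,\qquad\qquad 2^{m/2+O(\log m)}\quad\text{if }p\neq1.
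\]

The same construction gives a computational lower bound. Theorem~\ref{th:hard} shows that, for each fixed integer $p\geq2$ and three free-flow times, it is coNP-complete to decide whether all commodities pay the same cost for every $t\ge1$. This covers the customary degree $p=4$. The obstacle to exact path following is therefore not only the length of the path: it is already hard to decide whether there is a next break point. Corollary~\ref{co:output} concludes that the regimes cannot be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$.

\subsection{Related Work}

For routing games with one origin-destination pair, \citet{CDSpoa} showed that an active network never reappears if the costs are affine or the network is series-parallel. They also showed that there can be infinitely many break points when both the network and the costs are general. The behavior of the price of anarchy at the break points of multi-commodity games is studied in \citet{CDSphase}. Structures that exclude Braess-type paradoxes were characterized by \citet{FGHPZ} and, more recently, by \citet{CWY}. Singleton games are matroid games, so our examples are free of these paradoxes.

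\citet{KW} compute the equilibria along a ray in output-polynomial time when the costs are piecewise affine. They show that the output can be exponentially long on nested Braess networks; see also \citet{CDSpoa} and, for a price parameter, \citet{GHKMW}. They further observe, using \citet{DS}, that NP-hard problems can be encoded in the run of their algorithm. These lower bounds concern curves that pass through many different regimes. Ours concern a single regime, in games whose loads are monotone.

The link between singleton games and minimum cuts is classical. It rests on the supply-demand theorem of \citet{Gale} and on the lexicographically optimal bases of \citet{Fuj}; see also \citet{GT}. Parametric minimum cut problems can have exponentially many optimal cuts \citep{Car,Mul}, even with two monotone parameters \citep{ALM}; \citet{NRTW} give a survey. When the data are affine in the parameters, however, the set of parameters at which a flow problem is feasible is convex. To obtain returns we need exponentially many cut constraints that are all tangent to one smooth curve, and this curve must be generated by BPR costs.

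We borrow three ideas. \citet{PV} and \citet{Mat} encode binary vectors by geometrically spaced weights and linearize the square of the resulting number, to prove the hardness of quadratic programs of low rank. Doubling the variables of a quadratic Boolean function, so that it becomes a cut function, is the device behind roof duality \citep{HHS}. Finally, our upper bound uses the nesting argument of \citet{Top}, on which the algorithm of \citet{GGT} is also based.

\subsection{Organization of the paper}

Section~\ref{sc:model} presents the model and describes the regions by inequalities. Section~\ref{sc:upper} contains the positive results. Section~\ref{sc:lower} constructs games with exponentially many returns, and Section~\ref{sc:hard} derives the computational lower bounds. Section~\ref{sc:summary} lists some open problems. Appendix~\ref{app:proofs} contains two standard arguments, and Appendix~\ref{app:symbols} collects the notation.

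\section{Singleton Games, Regions, and Regimes}
\label{sc:model}

A \emph{singleton BPR game of degree $p>0$} is given by:
\begin{itemize}
\item a set $\cR$ of $m$ \emph{resources}, with costs
\begin{equation}\label{eq:bpr}
c_r(x)=b_r+(x/w_r)^p,\qquad b_r\ge0,\quad w_r>0;
\end{equation}
\item a finite set $\cH$ of \emph{commodities}, each with a nonempty set $\cR^h\subset\cR$ of feasible resources, or \emph{strategies}. Every resource is feasible for some commodity.
\end{itemize}
We write $k$ for the number of distinct \emph{free-flow times} $b_r$, so that $k\le m$.

Given demands $\bmu=(\mu^h)_{h\in\cH}$, a flow splits each $\mu^h\ge0$ among the resources in $\cR^h$. The \emph{load} $x_r$ is the total flow on $r$. The flow is a \emph{Wardrop equilibrium} if each commodity $h$ uses only resources whose cost equals
\[
\lambda^h=\min_{r\in\cR^h}c_r(x_r).
\]
The resources that attain this minimum are \emph{active} for $h$, and the family of these sets is the \emph{active regime}. Equilibria exist. The loads $x_r$ and the costs $\lambda^h$ are the same at all equilibria and are continuous in $\bmu$ \citep[proposition~1 and remark~2]{CDS}.

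Following \citet[section~4]{CDS}, to each weak order $\precsim$ on $\cH$ we associate the \emph{region}
\[
\Gamma^{\precsim}=\bigl\{\bmu:\ \lambda^h(\bmu)\le\lambda^{h'}(\bmu)\iff h\precsim h',\ \text{for all }h,h'\in\cH\bigr\}.
\]
The \emph{sub-region} $\Gamma^{\precsim}_{\brho}$ consists of the demands in $\Gamma^\precsim$ with active regime $\brho$. We write $\Gamma^{\sim}$ for the region where all commodities have the same cost.

The equivalence classes of $\precsim$ are the \emph{cost classes}. Assign each resource to the highest class that contains a commodity for which it is feasible, and let $\cR_\cC$ be the set of resources assigned to the class $\cC$. For $S\subset\cR_\cC$ put
\[
\mu_\cC=\sum_{h\in\cC}\mu^h,\qquad
\mu_\cC(S)=\sum_{h\in\cC:\ \cR^h\cap\cR_\cC\subset S}\mu^h .
\]
The function $S\mapsto\mu_\cC(S)$ is supermodular, because so is the indicator of the event that $S$ contains a given set. We also set
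\[
\theta=1/p,\qquad g_r(\lambda)=w_r(\lambda-b_r)_+^{\theta},\qquad g_S=\sum_{r\in S}g_r .
\]

\citet[theorem~12(a)]{CDS} show that on $\Gamma^\precsim$ each class acts as one commodity on $\cR_\cC$. The next proposition adds the converse: a demand belongs to the region exactly when the pooled loads are correctly ranked and can be realized. Its proof is in Appendix~\ref{app:proofs}.

\begin{proposition}\label{pr:regions}
A strictly positive demand $\bmu$ belongs to $\Gamma^\precsim$ if and only if there are numbers $\lambda_\cC$, one for each cost class, such that
\begin{align}
g_{\cR_\cC}(\lambda_\cC)&=\mu_\cC&&\text{for every }\cC,\label{eq:pool}\\
\lambda_\cC&<\lambda_{\cC'}&&\text{whenever }\cC\prec\cC',\label{eq:rank}\\
\mu_\cC(S)&\le g_S(\lambda_\cC)&&\text{for every }\cC\text{ and }S\subset\cR_\cC.\label{eq:hall}
\end{align}
In this case each $h\in\cC$ has cost $\lambda^h=\lambda_\cC$, and its set of active resources is
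\begin{equation}\label{eq:active}
\{r\in\cR^h\cap\cR_\cC:\ b_r\le\lambda_\cC\}.
\end{equation}
\end{proposition}

\begin{definition}
Let $\bd\in\mathbb R^{\cH}$ be strictly positive. A \emph{visit} of the ray with direction $\bd$ to a set $\Gamma$ of demands is a connected component of $\{t>0:t\bd\in\Gamma\}$.
\end{definition}

\begin{example}\label{ex:small}
Take three resources with costs $x^2$, $x^2+16$, and $x^2+25$. One commodity has demand $0.33\,t$ and can only use the second resource. Another has demand $0.67\,t$ and can use all three. By Proposition~\ref{pr:regions}, the two commodities pay the same cost if and only if the pooled equilibrium sends a share of at least $0.33$ to the second resource.

At $t=8$ the pooled loads are $(5,3,0)$, all three resources cost $25$, and the share is $3/8>0.33$. At $t=37/\sqrt7$ the pooled loads are $(16,12,9)/\sqrt7$ and the share is $12/37<0.33$. As $t\to\infty$ the share tends to $1/3>0.33$. So the sub-region of $\Gamma^\sim$ where all strategies are active is visited at least twice.
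\end{example}

\section{Upper Bounds on the Number of Visits}
\label{sc:upper}

Condition \eqref{eq:hall} consists of up to $2^m$ inequalities. We show that, up to a polynomial factor, only $2^{m/2}$ of them matter along a ray. We use the following classical fact, proved as Lemma~\ref{le:zeros} in Appendix~\ref{app:proofs}: to the right of all the shifts $\beta$, a linear combination of $k$ functions $(\lambda-\beta)^\theta$ either vanishes identically or has at most $k-1$ zeros.

\begin{theorem}\label{th:upper}
Consider a singleton BPR game of degree $p>0$ with $m$ resources and $k$ distinct free-flow times, and a ray with strictly positive direction $\bd$.
\begin{enumerate}[\upshape(a)]
\item The ray visits each region and each sub-region at most $3k^3m\,2^{m/2}$ times. In particular, $t\bd$ lies in one fixed sub-region for all large $t$.
\item If $k\le2$, it visits each region and each sub-region at most once.
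\item If $p=1$, it visits each sub-region at most once.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a weak order $\precsim$, and define $d_\cC$ and $d_\cC(S)$ like $\mu_\cC$ and $\mu_\cC(S)$. If some $\cR_\cC$ is empty, then \eqref{eq:pool} fails and the ray misses $\Gamma^\precsim$. Otherwise, the equation $g_{\cR_\cC}(\lambda)=t\,d_\cC$ has a unique solution $\lambda_\cC(t)$. This function is an increasing homeomorphism from $(0,\infty)$ onto $(\min_{r\in\cR_\cC}b_r,\infty)$.

The inequality $\lambda_\cC(t)<\lambda_{\cC'}(t)$ is equivalent to $g_{\cR_{\cC'}}(\lambda_\cC(t))<t\,d_{\cC'}$. Substituting $t=g_{\cR_\cC}(\lambda_\cC(t))/d_\cC$, we find that $t\bd\in\Gamma^\precsim$ if and only if, for every class $\cC$, the following conditions hold at $\lambda=\lambda_\cC(t)$:
\begin{align}
d_\cC\,g_{\cR_{\cC'}}(\lambda)-d_{\cC'}\,g_{\cR_\cC}(\lambda)&<0&&\text{if $\cC'$ is the class just above $\cC$},\label{eq:rank-ray}\\
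d_\cC(S)\,g_{\cR_\cC}(\lambda)-d_\cC\,g_S(\lambda)&\le0&&\text{for all }S\subset\cR_\cC.\label{eq:hall-ray}
\end{align}
The sets in \eqref{eq:active}, evaluated at $\lambda_\cC(t)$, grow with $t$. Hence the values of $t$ at which they form a given regime $\brho$ are an interval $I_{\brho}$, and
\begin{equation}\label{eq:subregion}
\{t>0:t\bd\in\Gamma^\precsim_{\brho}\}=\{t>0:t\bd\in\Gamma^\precsim\}\cap I_{\brho}.
\end{equation}
In (a) and (b) it is therefore enough to consider regions.

\medskip\noindent
(a) We say that a finite set of points \emph{settles} a condition if the truth value of the condition is constant on each open interval left after removing these points. Fix a class $\cC$ and let $m_\cC=|\cR_\cC|$. We first settle \eqref{eq:hall-ray}.

\emph{Step 1: the shares are piecewise monotone.}
For $r\in\cR_\cC$ let $y_r=g_r/g_{\cR_\cC}$. Let $\beta_1<\dots<\beta_j$ be the free-flow times that occur in $\cR_\cC$, and put $\beta_{j+1}=\infty$. Consider $\lambda\in(\beta_i,\beta_{i+1})$. If $b_r>\beta_i$, then $y_r(\lambda)=0$. Otherwise, with $v=1/(\lambda-b_r)$,
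\[
\frac{w_r}{y_r(\lambda)}=\sum_{r'\in\cR_\cC:\ b_{r'}\le\beta_i}w_{r'}\bigl(1+(b_r-b_{r'})v\bigr)^\theta .
\]
The right side is concave in $v$ if $\theta\le1$ and convex if $\theta\ge1$, so it changes direction at most once. It depends on $r$ only through $b_r$, and it is monotone when $b_r=\beta_1$. Thus $(\beta_i,\beta_{i+1})$ can be cut into at most $i$ open intervals on which all the shares are monotone. Altogether we obtain at most $k^2$ open intervals, which we call pieces.

\emph{Step 2: few inequalities matter on a piece.}
Fix a piece $J$. Partition $\cR_\cC$ into a set $\cR^\uparrow$ of resources whose shares are nondecreasing on $J$ and a set $\cR^\downarrow$ of resources whose shares are nonincreasing. The function
\[
\Phi_\lambda(S)=\frac{d_\cC(S)}{d_\cC}-\sum_{r\in S}y_r(\lambda)
\]
is supermodular, and \eqref{eq:hall-ray} says that its maximum is at most $0$. Let $S(\lambda)$ be an inclusion-minimal maximizer.

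Take $\lambda<\lambda'$ in $J$, and write $S=S(\lambda)$ and $S'=S(\lambda')$. Suppose that $S\cap\cR^\uparrow=S'\cap\cR^\uparrow$. Then $S\setminus S'\subset\cR^\downarrow$, so
\[
\Phi_\lambda(S)-\Phi_\lambda(S\cap S')
\le\Phi_{\lambda'}(S)-\Phi_{\lambda'}(S\cap S')
\le\Phi_{\lambda'}(S\cup S')-\Phi_{\lambda'}(S')\le0 .
\]
By minimality, $S\subset S'$. Symmetrically, $S\cap\cR^\downarrow=S'\cap\cR^\downarrow$ implies $S'\subset S$.

One of $\cR^\uparrow$ and $\cR^\downarrow$ has at most $m_\cC/2$ elements, and the sets $S(\lambda)$ that have the same intersection with it form a chain. Hence $S(\lambda)$ takes at most $(m_\cC+1)2^{m_\cC/2}$ values on $J$. On this piece, \eqref{eq:hall-ray} is equivalent to the inequalities for these sets alone.

\emph{Step 3: counting.}
By Lemma~\ref{le:zeros}, each inequality is settled on $J$ by at most $k-1$ points. Adding the endpoints of the pieces, we settle \eqref{eq:hall-ray} by at most
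\[
k^2+k^2(k-1)(m_\cC+1)2^{m_\cC/2}\le 2k^3m_\cC\,2^{m/2}
\]
points. Each condition \eqref{eq:rank-ray} is settled by at most $k^2$ points: the $k$ free-flow times, and at most $k-1$ zeros in each of the $k$ intervals that start at them. There are at most $m-1$ such conditions.

Passing to the variable $t$, the condition $t\bd\in\Gamma^\precsim$ is settled by $Z\le2k^3m2^{m/2}+(m-1)k^2$ points. The number of visits is then at most $Z+1\le3k^3m2^{m/2}$. The last claim of (a) follows because there are finitely many sub-regions.

\medskip\noindent
(b) Let $\beta_1\le\beta_2$ be the free-flow times of the game. After division by $(\lambda-\beta_1)^\theta>0$, each inequality in \eqref{eq:rank-ray} and \eqref{eq:hall-ray} becomes affine in the quantity
\[
\bigl((\lambda-\beta_2)_+/(\lambda-\beta_1)\bigr)^\theta,
\]
which is nondecreasing in $\lambda$. So each inequality defines an interval of values of $t$, and so do all of them together.

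\medskip\noindent
(c) On $I_{\brho}$ the sets $\{r\in\cR_\cC:b_r\le\lambda_\cC(t)\}$ are constant. As $p=1$, the functions $\lambda_\cC(t)$ and $g_r(\lambda_\cC(t))$, for $r\in\cR_\cC$, are affine on $I_{\brho}$. There \eqref{eq:rank} and \eqref{eq:hall} are affine inequalities in $t$, and the set \eqref{eq:subregion} is an interval.
\end{proof}

We next confirm the conjectured shape of the boundaries, in the following form. Write $w_A=\sum_{r\in A}w_r$ and $\bar b=\max_r b_r$.

\begin{proposition}\label{pr:asymptotic}
In a singleton BPR game of degree $p>1$, let $\bmu$ be a strictly positive demand on the boundary of a region. Then there are disjoint nonempty sets $\cC,\cC'$ of commodities, all with the same equilibrium cost $\lambda$, and nonempty sets $A,A'$ of resources such that, if $\lambda>\bar b$,
\[
\left|\frac{\mu_\cC}{w_A}-\frac{\mu_{\cC'}}{w_{A'}}\right|\le\theta\,\bar b\,(\lambda-\bar b)^{\theta-1}.
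\]
The right side tends to $0$ as $\lambda\to\infty$.
\end{proposition}

\begin{proof}
The regions form a finite partition, so $\bmu$ is a limit of strictly positive demands in some region $\Gamma^\precsim$ that does not contain it. By continuity, the costs at $\bmu$ are constant on the classes of $\precsim$ and weakly respect their order. Since $\bmu\notin\Gamma^\precsim$, two classes $\cC\ne\cC'$ have the same cost $\lambda$. Let $A=\cR_\cC$ and $A'=\cR_{\cC'}$. Taking limits in \eqref{eq:pool} gives $\mu_\cC=g_A(\lambda)$ and $\mu_{\cC'}=g_{A'}(\lambda)$. Both ratios thus lie in $[(\lambda-\bar b)^\theta,\lambda^\theta]$, and the mean value theorem bounds the length of this interval.
\end{proof}

\section{Exponentially Many Returns to One Regime}
\label{sc:lower}

Theorem~\ref{th:upper} leaves room for returns to a sub-region only when $p\ne1$ and $k\ge3$. We now show that its exponential bound is nearly attained as soon as $p\neq1$ and $k=3$.

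\begin{theorem}\label{th:lower}
Let $p>0$ with $p\ne1$, and let $n\ge1$. There are a singleton BPR game of degree $p$ and a strictly positive direction $\bd$ such that:
\begin{enumerate}[\upshape(a)]
\item the game has $2n+3$ resources, three distinct free-flow times, and $O(n^2)$ commodities, each with at most two strategies;
\item $\Gamma^\sim$ is exactly the set of demands at which all strategies are active, so it is a single sub-region;
\item the ray with direction $\bd$ visits $\Gamma^\sim$ at least $2^n+1$ times.
\end{enumerate}
\end{theorem}

The proof goes through a flow problem whose supplies move along a parabola.

\begin{definition}
A \emph{supply network} consists of a connected undirected graph on a vertex set $V\cup\{0\}$, with $0\notin V$, capacities $\kappa_e>0$ on its edges, a vertex $o\in V$, and real polynomials $z_v(u)$ for $v\in V$. The polynomial $z_o$ has degree two, and all the others have degree one. Let $\kappa(S)$ be the total capacity of the edges with exactly one end in $S$, and let $z_S=\sum_{v\in S}z_v$. The \emph{deficit} is
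\[
\Delta(u)=\max_{\varnothing\ne S\subset V}\bigl(|z_S(u)|-\kappa(S)\bigr).
\]
\end{definition}

We first build a supply network whose deficit changes sign exponentially often. We then show that every supply network can be imitated by a game.

For $n\ge1$ and $\sigma\in\{-1,1\}^n$ put
\[
a_j=4^{-j},\qquad X(\sigma)=\sum_{j=1}^na_j\sigma_j,\qquad\varepsilon=\frac{a_n^2}{18n^2}.
\]
We have $|X(\sigma)|\le(1-a_n)/3$ and $a_j-\sum_{i>j}a_i\ge a_n$ for all $j\le n$. Consequently
\begin{equation}\label{eq:spacing}
|X(\sigma)-X(\sigma')|\ge2a_n\ \text{ if }\sigma\ne\sigma',\qquad
|s-X(\sigma)|\ge a_n\ \text{ if }|s|\ge1/2 .
\end{equation}
With Section~\ref{sc:hard} in mind, we let a graph decide at which of the points $X(\sigma)$ the deficit is positive. For a simple graph $G$ on $\{1,\dots,n\}$, let $\cut(\sigma)$ be the number of its edges $ij$ with $\sigma_i\ne\sigma_j$.

\begin{lemma}\label{le:network}
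Let $G$ be a simple graph on $\{1,\dots,n\}$ with edge set $E$, and let $L$ be an integer with $0\le L\le|E|$. Call $\sigma$ \emph{good} if $\cut(\sigma)\ge L$. One can construct in polynomial time a supply network with rational data and $|V|=2n+1$ such that, for $u\in[0,1]$ and $s=1-2u$:
\begin{enumerate}[\upshape(i)]
\item $\Delta(u)\ge2\varepsilon$ if $s=X(\sigma)$ for some good $\sigma$;
\item $\Delta(u)\le-2\varepsilon$ if $|s-X(\sigma)|\ge a_n$ for all good $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(A_{ij})$ be the adjacency matrix of $G$, and put $q_{ij}=a_ia_j+\varepsilon A_{ij}$. Sums over $i\neq j$ run over ordered pairs. The set $V$ consists of $o$ and of two vertices $j^+,j^-$ for each $j=1,\dots,n$. Join each of the vertices $j^\pm$ to both $o$ and $0$ by edges of capacity $1$. For each ordered pair $i\ne j$, join $i^+$ to $j^-$ by an edge of capacity $2q_{ij}$. The supplies are
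\[
z_{j^+}=2a_js,\qquad z_{j^-}=-2a_js,\qquad z_o=\alpha-s^2,
\]
where
\[
\alpha=2n+\sum_{i\ne j}q_{ij}-\sum_ja_j^2+\varepsilon\,(2|E|-4L+2).
\]
As polynomials in $u$ they have the required degrees.

To a set $S\subset V$ we associate two vectors $\xi,\zeta\in\{-1,1\}^n$ by
\[
\xi_j=1\iff j^+\in S,\qquad\zeta_j=1\iff j^-\notin S.
\]
The total supply of $S\setminus\{o\}$ is $s\,(X(\xi)+X(\zeta))$, whose absolute value is at most $2/3$. If $S$ is nonempty and $o\notin S$, then $\kappa(S)\ge2$, so
\[
|z_S|-\kappa(S)\le-4/3\le-2\varepsilon .
\]

Now let $o\in S$. These sets correspond one-to-one to the pairs $(\xi,\zeta)$. Since $\sum_ja_j^2<1/15$ and $4\varepsilon L\le a_n^2/9\le1/144$, we have $\alpha>5/3$, and hence $z_S>0$. Exactly one of the two unit edges at each $j^\pm$ is cut. The edge $i^+j^-$ is cut if and only if $\xi_i\zeta_j=1$. Therefore
\[
\kappa(S)=2n+\sum_{i\ne j}q_{ij}(1+\xi_i\zeta_j).
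\]
Using $\sum_{i\ne j}a_ia_j\xi_i\zeta_j=X(\xi)X(\zeta)-\sum_ja_j^2\xi_j\zeta_j$, we obtain the identity
\begin{equation}\label{eq:identity}
|z_S|-\kappa(S)=-\bigl(s-X(\xi)\bigr)\bigl(s-X(\zeta)\bigr)-2\sum_{j:\,\xi_j\ne\zeta_j}a_j^2+\varepsilon\,\Pi(\xi,\zeta),
\end{equation}
where
\[
\Pi(\xi,\zeta)=\sum_{i\ne j}A_{ij}(1-\xi_i\zeta_j)-4L+2 .
\]
Note that $\Pi\le2n(n-1)+2\le2n^2$, so $\varepsilon\Pi\le a_n^2/9$. Note also that $2\varepsilon\le a_n^2/9$.

Suppose that $\xi\ne\zeta$, and let $j$ be the first index at which they differ. For every $s$, the first term on the right of \eqref{eq:identity} is at most
\[
\Bigl(\frac{X(\xi)-X(\zeta)}2\Bigr)^2\le\Bigl(\sum_{i\ge j}a_i\Bigr)^2\le\frac{16}9a_j^2 .
\]
Hence \eqref{eq:identity} is at most $-\frac29a_j^2+\frac19a_n^2\le-2\varepsilon$.

Suppose finally that $\xi=\zeta=\sigma$. Then \eqref{eq:identity} equals
\[
-\bigl(s-X(\sigma)\bigr)^2+4\varepsilon\bigl(\cut(\sigma)-L\bigr)+2\varepsilon .
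\]
If $\sigma$ is not good, this is at most $-2\varepsilon$. If $\sigma$ is good, it is at least $2\varepsilon$ at $s=X(\sigma)$, and at most $-a_n^2+a_n^2/9\le-2\varepsilon$ when $|s-X(\sigma)|\ge a_n$. This proves (i) and (ii).
\end{proof}

In the next lemma the edges become commodities and the vertices become resources. Slightly different free-flow times produce the linear supplies. The quadratic supply comes from two large resources whose first-order effects almost cancel. This is the only place where $p\ne1$ is needed.

\begin{lemma}\label{le:game}
Let $p>0$ with $p\ne1$. For every supply network and every $\varepsilon>0$ there are a singleton BPR game of degree $p$ and a strictly positive direction $\bd$ such that, for all $t\ge1$,
\begin{equation}\label{eq:imitate}
\Delta(t^{-p})\le-\varepsilon\ \Longrightarrow\ t\bd\in\Gamma^\sim,\qquad
\Delta(t^{-p})\ge\varepsilon\ \Longrightarrow\ t\bd\notin\Gamma^\sim .
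\end{equation}
The game has $|V|+2$ resources, three distinct free-flow times, and at most two strategies per commodity. Its number of commodities is linear in the size of the graph, and $\Gamma^\sim$ is the set of demands at which all strategies are active. If $p$ is a fixed integer and the data are rational, then the game and $\bd$ are rational and can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $\omega=\theta(\theta-1)/2\ne0$. Then
\begin{equation}\label{eq:taylor}
(1+y)^\theta=1+\theta y+\omega y^2+O(|y|^3)\qquad\text{for }|y|\le1/2 .
\end{equation}
Throughout the proof, implied constants depend only on $p$. Write
\[
z_v(u)=\alpha_v+\eta_vu\quad(v\ne o),\qquad z_o(u)=\alpha_o+\eta_ou-\gamma u^2 .
\]
Changing the sign of all supplies does not affect $\Delta$, so we may assume that $\gamma/\omega>0$.

Let $M\ge2$ be an integer that bounds $|V|$, the total capacity, $1/\varepsilon$, the absolute values of all the coefficients above, $1/|\gamma|$, and $1/|\eta_v|$ for $v\ne o$. Put
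\[
\delta=\frac1{KM^3},
\]
where $K$ is a sufficiently large integer that depends only on $p$.

\emph{Step 1: the game.}
The resources are the vertices in $V\cup\{0\}$ and one new vertex $o'$. Resource $r$ has free-flow time $b_r=1-\chi_r\delta$. The signs $\chi_r$, the parameters $w_r$, and auxiliary numbers $D_r$ are as follows:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
r&\chi_r&w_r&D_r\\\hline
0&0&\delta^{-5}&w_0\\
v\in V\setminus\{o\}&-\sign\eta_v&|\eta_v|/(\theta\delta)&w_v+\alpha_v\\
o&1&\gamma/(2\omega\delta^2)-\eta_o/(2\theta\delta)&w_o+\alpha_o\\
o'&-1&\gamma/(2\omega\delta^2)+\eta_o/(2\theta\delta)&w_{o'}
\end{array}
\]
Both $w_o$ and $w_{o'}$ are equal to $\frac{\gamma}{2\omega\delta^2}(1+O(M^2\delta))$. So they are positive, of order at least $M^{-1}\delta^{-2}$ and at most $M\delta^{-2}$.

Add to the graph the edge $oo'$ with capacity $w_{o'}/2$. From now on $\kappa$ refers to the enlarged graph. For each edge $e$ create a commodity whose strategies are the two ends of $e$, with $d^e=2\kappa_e$. For each resource $r$ create a commodity whose only strategy is $r$, with $d^r=D_r-\kappa(\{r\})$. For large $K$ all these numbers are positive, because
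\[
d^0\ge\delta^{-5}-M,\qquad d^v\ge\frac1{M\theta\delta}-2M,\qquad d^o\ge w_o-\frac{w_{o'}}2-2M,\qquad d^{o'}=\frac{w_{o'}}2 .
\]
Each resource has its own commodity, so a demand lies in $\Gamma^\sim$ if and only if all resources have the same cost. The graph is connected, so this happens if and only if all strategies are active. The other claims about the form and the computation of the game are clear from the formulas. It remains to prove \eqref{eq:imitate}.

\emph{Step 2: the region $\Gamma^\sim$ as a cut condition.}
For $S\subset\cR$, the sum of $d^h$ over the commodities with $\cR^h\subset S$ is $\sum_{r\in S}D_r-\kappa(S)$. In particular $\sum_hd^h=D:=\sum_rD_r$. Given $t\ge1$, let $\lambda$ solve $g_\cR(\lambda)=tD$, and put
\[
\widehat z_r=D_r-g_r(\lambda)/t .
\]
By Proposition~\ref{pr:regions}, $t\bd\in\Gamma^\sim$ if and only if $\widehat z_S\le\kappa(S)$ for all $S\subset\cR$. We have $\widehat z_\cR=0$ and $\kappa(S)=\kappa(\cR\setminus S)$. Replacing the sets that contain $0$ by their complements, the condition becomes
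\begin{equation}\label{eq:cutcondition}
|\widehat z_S|\le\kappa(S)\qquad\text{for all nonempty }S\subset V\cup\{o'\}.
\end{equation}

\emph{Step 3: estimating $\widehat z$.}
For $\lambda\ge3/2$ let $u=1/(\lambda-1)\in(0,2]$. Then
\[
g_r(\lambda)=u^{-\theta}w_r(1+\chi_r\delta u)^\theta,\qquad
\frac{g_\cR(\lambda)}D=u^{-\theta}\nu(u),\qquad
\nu(u):=\frac1D\sum_{r\in\cR}w_r(1+\chi_r\delta u)^\theta .
\]
Since $D_0=w_0=\delta^{-5}$ and $\sum_{r\ne0}(w_r+D_r)=O(M\delta^{-2})$, we have $\nu(u)=1+O(M\delta^3)$ uniformly on $(0,2]$. In particular $g_\cR(3/2)/D=2^{-\theta}\nu(2)<1$. So every $t\ge1$ does correspond to some $\lambda\ge3/2$, and
\begin{equation}\label{eq:u-t}
t^{-p}=u\,\nu(u)^{-p}=u+O(M\delta^3).
\end{equation}
Moreover $\widehat z_r=D_r-w_r(1+\chi_r\delta u)^\theta/\nu(u)$. Setting $\widetilde z_r=D_r-w_r(1+\chi_r\delta u)^\theta$, we get
\begin{equation}\label{eq:hat-tilde}
\sum_{r\ne0}|\widehat z_r-\widetilde z_r|=O(M\delta^{-2})\,O(M\delta^3)=O(M^2\delta).
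\end{equation}
By \eqref{eq:taylor}, for $v\in V\setminus\{o\}$ and for the pair $o,o'$,
\begin{equation}\label{eq:tilde-z}
\begin{aligned}
\widetilde z_v&=\alpha_v-w_v\chi_v\theta\delta u+O(w_v\delta^2)=z_v(u)+O(M\delta),\\
\widetilde z_o+\widetilde z_{o'}&=\alpha_o+(w_{o'}-w_o)\theta\delta u-(w_o+w_{o'})\omega\delta^2u^2+O(M\delta)=z_o(u)+O(M\delta).
\end{aligned}
\end{equation}
Separately, $\widetilde z_o$ and $\widetilde z_{o'}$ are $O(M/\delta)$. Hence $\sum_{r\ne0}|\widehat z_r|=O(M/\delta)$.

\emph{Step 4: conclusion.}
If $S$ contains exactly one of $o$ and $o'$, then $\kappa(S)\ge w_{o'}/2$, which is of order at least $M^{-1}\delta^{-2}$. For large $K$ this exceeds $\sum_{r\ne0}|\widehat z_r|$, so $S$ satisfies \eqref{eq:cutcondition}.

The other sets $S$ in \eqref{eq:cutcondition} correspond one-to-one to the nonempty sets $T=S\setminus\{o'\}\subset V$, and $\kappa(S)$ is the capacity of the cut $T$ in the original network. By \eqref{eq:u-t}, \eqref{eq:hat-tilde}, and \eqref{eq:tilde-z},
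\[
|\widehat z_S-z_T(t^{-p})|=O(M^2\delta)=O\Bigl(\frac1{KM}\Bigr).
\]
For large $K$ this is smaller than $1/M\le\varepsilon$. So \eqref{eq:cutcondition} holds when $\Delta(t^{-p})\le-\varepsilon$, and fails when $\Delta(t^{-p})\ge\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Apply Lemma~\ref{le:network} to the graph with no edges and $L=0$, so that every $\sigma$ is good. Apply Lemma~\ref{le:game} to the resulting network, with the same $\varepsilon$. This gives (a) and (b).

As $t$ runs over $[1,\infty)$, the number $s=1-2t^{-p}$ increases continuously over $[-1,1)$. The ray is outside $\Gamma^\sim$ at each of the $2^n$ points $s=X(\sigma)$. By \eqref{eq:spacing}, it is inside $\Gamma^\sim$ when $|s|\ge1/2$, and also at the midpoint of any two consecutive points $X(\sigma)$. Hence there are at least $2^n+1$ visits.
\end{proof}

\begin{corollary}
Let $N_p(m)$ be the largest number of visits of a ray with strictly positive direction to one sub-region, over all singleton BPR games of degree $p$ with at most $m$ resources. Then $N_1(m)=1$, and for $p\ne1$ and $m\ge5$,
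\[
2^{m/2-2}<N_p(m)\le3m^4\,2^{m/2}.
\]
For $p\ne1$ the same bounds hold for visits to one region.
\end{corollary}

\begin{proof}
Use Theorem~\ref{th:upper} with $k\le m$, and Theorem~\ref{th:lower} with $n=\lfloor(m-3)/2\rfloor$.
\end{proof}

\begin{remark}
The exits and returns in Theorem~\ref{th:lower} are not isolated contacts with the boundary. Lemma~\ref{le:network} gives a margin $2\varepsilon$ and Lemma~\ref{le:game} needs only $\varepsilon$, so each of them lasts for an interval of positive length. Meanwhile every equilibrium load is nondecreasing in $t$, by \citet[theorem~6]{CDS}.
\end{remark}

\section{Hardness of Path Following}
\label{sc:hard}

An exponential number of break points does not by itself exclude a useful algorithm. The method of \citet{KW} runs in time polynomial in the sizes of the input and the output, so it is fast whenever the equilibrium curve is simple. We show that this guarantee does not extend to BPR costs of integer degree $p\ge2$, unless $\mathrm P=\mathrm{NP}$. A game is encoded by the sets $\cR^h$ and by the rational numbers $b_r$ and $w_r$, written in binary.

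\begin{theorem}\label{th:hard}
Fix an integer $p\ge2$. Given a singleton BPR game of degree $p$ with at most three distinct free-flow times and a strictly positive rational direction $\bd$, it is coNP-complete to decide whether $t\bd\in\Gamma^\sim$ for all $t\ge1$. Hardness holds even for instances such that:
\begin{enumerate}[\upshape(i)]
\item each commodity has at most two strategies;
\item $\Gamma^\sim$ is the set of demands at which all strategies are active;
\item $t\bd\in\Gamma^\sim$ for $t=1$ and for all $t\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is NP-complete to decide, given a simple graph $G$ and an integer $0\le L\le|E|$, whether $G$ has a cut with at least $L$ edges \citep{GJS}. From $(G,L)$, Lemmas~\ref{le:network} and~\ref{le:game} produce in polynomial time a game and a direction that satisfy (i) and (ii). Put $s=1-2t^{-p}$. If $t=1$ or $t\ge2$, then $|s|\ge1/2$, so (iii) follows from \eqref{eq:spacing} and Lemma~\ref{le:network}(ii).

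If $G$ has no such cut, then no $\sigma$ is good. Lemma~\ref{le:network}(ii) then applies to every $s$, and $t\bd\in\Gamma^\sim$ for all $t\ge1$. If some $\sigma$ is good, then $t\bd\notin\Gamma^\sim$ for the value $t\in(1,2)$ at which $s=X(\sigma)$. This proves hardness.

For membership in coNP, let $d(S)$ be the sum of $d^h$ over the commodities with $\cR^h\subset S$. By Proposition~\ref{pr:regions}, the answer is negative if and only if there are $S\subset\cR$ and $\lambda\in\mathbb R$ with
\[
g_\cR(\lambda)\ge d(\cR)\qquad\text{and}\qquad d(S)\,g_\cR(\lambda)>d(\cR)\,g_S(\lambda).
\]
We take $S$ as the certificate. For each of the at most three free-flow times $\beta_i$ introduce a variable $y_i\ge0$, and require that either $y_i^p=\lambda-\beta_i$, or $y_i=0$ and $\lambda\le\beta_i$. The two inequalities above become linear in the $y_i$, with rational coefficients. The existence of $\lambda$ is thus an existential sentence over the reals with at most four variables and degree at most $p$. Such sentences can be decided in polynomial time \citep{Ren}.
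\end{proof}

\begin{corollary}\label{co:output}
Fix an integer $p\ge2$ and assume that $\mathrm P\ne\mathrm{NP}$. Consider the task of listing the successive active regimes at the demands $t\bd$, $1\le t\le2$, for a singleton BPR game of degree $p$ and a strictly positive rational $\bd$. No algorithm performs this task in time polynomial in the size of the input and the length of the list. The same holds for listing the successive regions or sub-regions.
\end{corollary}

\begin{proof}
On the instances of Theorem~\ref{th:hard} that satisfy (i)--(iii), each of these lists has a single entry if and only if the ray stays in $\Gamma^\sim$ for all $t\ge1$. Run the algorithm for the time it is allowed on lists with one entry, and accept if and only if it has stopped with such a list. This decides a coNP-hard problem in polynomial time.
\end{proof}

\begin{remark}
These results concern the exact identification of regimes. The instances use numbers with $O(n)$ bits, and the margin $\varepsilon$ is exponentially small in $n$. We claim no lower bound for computing approximate equilibrium loads along a ray.
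\end{remark}

\section{Summary and open problems}
\label{sc:summary}

We studied rays of positive demands in singleton games with BPR costs of a common degree. Every ray ends in a final sub-region, and for $p>1$ the boundaries of the regions have the conjectured asymptotic shape, in the sense of Proposition~\ref{pr:asymptotic}. A sub-region cannot be visited twice if the costs are affine or there are at most two free-flow times. For every other degree, three free-flow times allow $2^{m/2-O(1)}$ visits, which is optimal up to a polynomial factor. For integer degrees $p\ge2$, it is coNP-hard to decide whether the last change of region has already happened.

A first open question is the exact polynomial factor in $N_p(m)$. A second one concerns the structure of the strategy sets. Our games have $\Theta(m^2)$ commodities, and we do not know how many returns are possible when the commodities are the edges of a tree or of a planar graph. Finally, our reduction uses large numbers. We do not know whether the problem in Theorem~\ref{th:hard} is hard when the data are written in unary and the number of free-flow times is unrestricted.

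\appendix

\section{Supplementary proofs}
\label{app:proofs}

\subsection{Description of the regions}

We use the supply-demand theorem of \citet{Gale} in the following form. Suppose that nonnegative demands and nonnegative target loads have the same total. The demands can be split among their allowed resources so as to produce these loads if and only if, for every set $S$ of resources, the demand that has no allowed resource outside $S$ is at most the total target load of $S$.

\begin{proof}[Proof of Proposition~\ref{pr:regions}]
The sets $\cR_\cC$ partition $\cR$. A resource that is feasible for $h\in\cC$ lies either in $\cR_\cC$ or in $\cR_{\cC'}$ for some $\cC'\succ\cC$.

Let $\bmu\in\Gamma^\precsim$, and let $\lambda_\cC$ be the common cost of the commodities in $\cC$. Then \eqref{eq:rank} holds. Each $r\in\cR_\cC$ is feasible for a commodity in $\cC$, so it costs at least $\lambda_\cC$. It follows that, for every class $\cC$, the active resources of its commodities lie in $\cR_\cC$. In particular, $\cR_\cC$ carries exactly the demand of $\cC$. If $r\in\cR_\cC$ has positive load, it costs $\lambda_\cC$; if it has zero load, then $b_r\ge\lambda_\cC$. In both cases $x_r=g_r(\lambda_\cC)$, and the cost of $r$ is $\max\{b_r,\lambda_\cC\}$. This gives \eqref{eq:pool} and \eqref{eq:active}. It also gives \eqref{eq:hall}, because the demand counted in $\mu_\cC(S)$ is carried by $S$.

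Conversely, suppose that \eqref{eq:pool}--\eqref{eq:hall} hold. By Gale's theorem, each class $\cC$ can be routed on $\cR_\cC$ with loads $g_r(\lambda_\cC)$. A resource $r\in\cR_\cC$ then costs $\max\{b_r,\lambda_\cC\}$, which equals $\lambda_\cC$ if $r$ is used. By \eqref{eq:rank}, no commodity in $\cC$ has a feasible resource that costs less than $\lambda_\cC$. So the flow is an equilibrium. Each $h\in\cC$ has positive demand, hence $\lambda^h=\lambda_\cC$, and $\bmu\in\Gamma^\precsim$.
\end{proof}

\subsection{Zeros of sums of shifted powers}

\begin{lemma}\label{le:zeros}
Let $\beta_1<\dots<\beta_k$ and $\theta\in\mathbb R$. On $(\beta_k,\infty)$, a function $f(\lambda)=\sum_{i=1}^k\gamma_i(\lambda-\beta_i)^\theta$ with real coefficients either vanishes identically or has at most $k-1$ zeros.
\end{lemma}

\begin{proof}
We use induction on $k$, for all $\theta$ at once. The case $k=1$ is clear. For $k>1$,
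\[
\frac{\mathrm d}{\mathrm d\lambda}\,\frac{f(\lambda)}{(\lambda-\beta_k)^\theta}
=(\lambda-\beta_k)^{-\theta-1}\sum_{i<k}\theta\gamma_i(\beta_i-\beta_k)(\lambda-\beta_i)^{\theta-1}.
\]
If the last sum vanishes identically, then $f$ is a multiple of $(\lambda-\beta_k)^\theta$ and the claim holds. Otherwise the sum has at most $k-2$ zeros, and Rolle's theorem concludes the proof.
\end{proof}

\section{List of symbols}
\label{app:symbols}

\begin{longtable}{p{.17\textwidth}p{.76\textwidth}}
$a_j$ & $4^{-j}$\\
$b_r,\ w_r$ & free-flow time and scale parameter of resource $r$, see \eqref{eq:bpr}\\
$\cC,\ \cR_\cC$ & a cost class and the resources assigned to it\\
$\bd$ & direction of the ray of demands\\
$g_r(\lambda),\ g_S(\lambda)$ & $w_r(\lambda-b_r)_+^\theta$ and its sum over $r\in S$\\
$\cH$ & set of commodities\\
$k,\ m$ & numbers of distinct free-flow times and of resources\\
$N_p(m)$ & largest number of visits to one sub-region\\
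$p,\ \theta$ & degree of the costs and its reciprocal\\
$\cR,\ \cR^h$ & set of resources, and those feasible for commodity $h$\\
$X(\sigma)$ & $\sum_ja_j\sigma_j$\\
$z_v$ & supply of vertex $v$ in a supply network\\
$\Gamma^\precsim,\ \Gamma^\precsim_{\brho}$ & region and sub-region\\
$\Gamma^\sim$ & region where all commodities have the same cost\\
$\Delta$ & deficit of a supply network\\
$\kappa(S)$ & capacity of the cut defined by $S$\\
$\lambda^h,\ \lambda_\cC$ & equilibrium cost of a commodity and of a class\\
$\mu_\cC,\ \mu_\cC(S)$ & demand of $\cC$, and the part of it confined to $S$ within $\cR_\cC$
\end{longtable}

\end{document}
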